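\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title[Calibration of Ratings under Matchmaking]{Uniform-in-Time Calibration of Bayesian Ratings under Adaptive Queue-Based Matchmaking}
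\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A competitive platform uses ratings to choose games and uses the same games to revise the ratings.
We study this loop for $N$ players whose skills follow a known Gaussian autoregression with persistence $\lambda<1$.
Outcomes have a known likelihood that is log-concave in the skill gap and satisfies a mild growth condition, as in the Bradley--Terry and Thurstone models.
The matchmaker sorts players into $o(N)$ queues, using their own records and an arbitrary broadcast of $o(N)$ bits per round, and pairs them at random within queues.
We prove that the factorial Bayes rule, which Glicko and TrueSkill approximate, is then asymptotically calibrated, uniformly in time.
It is also asymptotically optimal among rating systems in which a game updates only its two participants.
The error is a power law with exponent of order $1-\lambda$, and an example with staggered entry shows that this order cannot be improved over the class.
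For Gaussian outcomes with full participation we prove a sharp $H$-theorem valid for every rating-based matching kernel.
It gives a finite-population, time-uniform form of Nozawa's invariance principle, with an exponent that does not depend on $\lambda$.
\end{abstract}

\section{Introduction}

Ratings on a competitive platform are both an output and an input. They estimate skills, and they select the games from which the next estimates are computed. A designer would like to build the rating rule once and then change the matchmaker freely. Whether this is safe is a question about the long-run behavior of a large feedback system.

Nozawa \cite{N25} gave a positive answer in a linear Gaussian mean-field model with drifting skills. If the standard deviation $\sigma_t$ of the ratings is set equal to their correlation $r_t$ with skill, then accuracy evolves in the same way for each member of a one-parameter family of Gaussian matching kernels. The design of the filter then separates from the design of the matchmaker. The argument needs real-valued Gaussian outcomes and an exactly Gaussian population, and the passage to finitely many players is sketched on bounded time intervals. Nonlinear outcomes are left open. Actual platforms record wins and losses, adapt their matchmaking, and run indefinitely.

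Our starting point is that, for a centered Gaussian pair of skill $\rho$ and rating $X$ with $\Var(\rho)=1$, the condition $\sigma=r$ says exactly that $\E[\rho\mid X]=X$. It is a statement of \emph{calibration}, and calibration makes sense for any outcome model. Let each player carry a distribution for his skill, and after each game apply Bayes' rule to the two participants as if they were independent. In an infinite population this rule keeps calibrated states calibrated.

The difficulty is stability. A finite population is never exactly calibrated, and each game passes an error to a second player. After $T$ rounds one error can reach $2^T$ ratings, while drift discounts it only by $\lambda^T$. After about $\log_2N$ rounds, opponents can share most of their ancestry, so the independence assumed by the rule is in doubt. An adaptive matchmaker may also select on whatever errors exist.

We prove that calibration survives, uniformly in time, for every $\lambda<1$, for log-concave outcomes (Assumption~\ref{ass:outcome}) and for queue-based matchmakers (Definition~\ref{def:match}). Games may be arbitrarily informative. The reason is that a game is order-preserving and blind to a common shift of skills. It can therefore spread an error, but cannot increase the largest one.

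We assume throughout that the skill and outcome models are known. Outside the Gaussian case we do not claim that accuracy is independent of the matchmaker, and we do not determine the best matchmaker. The longer proofs are in the Appendix.

\subsection{Related Literature}

\subsubsection*{Kinetic and probabilistic models of ratings.}
Kinetic equations for Elo ratings go back to Jabin and Junca \cite{JJ}. The Elo chain with exogenous pairings is studied in \cite{Aldous,CT,OZ}, and Zanetti \cite{Zanetti} obtains tracking bounds for evolving skills. The closest work to ours is \cite{N25} and its sequel \cite{N26}. The sequel shows, for fixed skills and Bradley--Terry outcomes, that rating-based batch matching inflates the spread of ordinary Elo ratings and that their forecasts are not calibrated. The Urnings system \cite{Urn} preserves a prescribed invariant law under adaptive selection by correcting its updates for the selection rule. The rule studied here uses no knowledge of the matchmaker.

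\subsubsection*{Factorized filtering.}
Projecting a filter onto the product of its marginals is the method of Boyen and Koller \cite{BK}. Duffield, Power and Rimella \cite{DPR} identify it as the approximation shared by scalable rating systems, including Glicko \cite{Glicko} and TrueSkill \cite{TS}, which add a Gaussian approximation. Dimension-free error bounds for factorized filters were proved by Rebeschini and van Handel \cite{RvH} and by Rimella and Whiteley \cite{RW}. They compare with the exact filter, on a fixed graph, under weak-interaction conditions of Dobrushin type. Our target is calibration, our graph is generated by the filter itself, and we need no such condition.

\subsubsection*{Stability and mean-field limits.}
Whiteley \cite{Wh} proved Euclidean Wasserstein contraction of exact filters with linear Gaussian signals and log-concave likelihoods. We need a maximum-norm analogue, on the computation tree familiar from belief propagation \cite{TJ}. That monotonicity and shift invariance give such a bound is the principle of Crandall and Tartar \cite{CrT}. Combining stability with a finite-horizon estimate follows Del Moral and Guionnet \cite{DG}, and our martingale argument is in the spirit of density evolution \cite{RU}.

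\subsection{Summary of Contributions}

The bounds involve one number $\Delta$, defined in \eqref{eq:Delta}. It is $O(N^{-1/2})$ for random pairing within boundedly many queues with bounded broadcasts.

\begin{itemize}
\item \textbf{Calibration at all times.} For log-concave outcomes and queue-based matchmaking, the calibration error is $O(\Delta^\gamma)$ uniformly in time, for any $\gamma<\log(1/\lambda)/\log(9/\lambda)$. A wrong initial prior adds a term that decays exponentially in time (Theorem~\ref{thm:main}).

\item \textbf{Separation and an accuracy ceiling.} In the same setting, one rule has asymptotically least mean-square error among all online rating systems, whichever matchmaker is used. The Red Queen ceiling of \cite{N25} binds all these systems when the log-likelihood has bounded curvature (Corollary~\ref{cor:sep}).

\item \textbf{A founder effect.} With precise Gaussian outcomes and staggered entry, the error of two players can leave a population-wide bias of at least $cN^{-24(1-\lambda)}$. The exponent above thus has the right order as $\lambda\uparrow1$ (Theorem~\ref{thm:founder}).

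\item \textbf{An $H$-theorem and finite-population invariance.} For Gaussian outcomes, full participation and matching on current ratings, a relative entropy contracts by the sharp factor $\lambda^2$ (Theorem~\ref{thm:H}). The invariance principle then holds at all times with error $O(\Delta^\gamma)$ for every $\gamma<1$ (Theorem~\ref{thm:inv}). This covers the rank matching of \cite{N25} with intensity bounded away from one (Proposition~\ref{prop:rank}).
\end{itemize}

\section{Particle Model and Mean-Field Dynamics}

We write $\av{f_i}=N^{-1}\sum_{i=1}^Nf_i$, and $\|\mu\|=\sup_{|f|\le1}|\mu(f)|$ for a signed measure $\mu$. All spaces are standard Borel and all maps are measurable.

\subsection{Microscopic Dynamics}

\paragraph{Skills and outcomes.}
Fix $\lambda\in(0,1)$ and put $\eps=1-\lambda^2$. Skills evolve by
\begin{equation}\label{eq:skill}
\rho_{i,t+1}=\lambda\rho_{i,t}+\sqrt\eps\,\xi_{i,t},\qquad \xi_{i,t}\sim\Nor(0,1).
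\end{equation}
In round $t$ some disjoint pairs play, and the other players are idle. If $i$ is at home against $j$, the outcome $Y$ has density $p(y\mid\rho_{i,t}-\rho_{j,t})$ with respect to a fixed $\sigma$-finite measure $dy$. Given the past and the pairs, all outcomes and innovations of the round are independent, with these laws.

\begin{assumption}[Log-concave outcomes]\label{ass:outcome}
We have $p(y\mid d)=e^{-W_y(d)}$, with each $W_y:\R\to\R$ convex and $C^1$. For some constant $L>0$ and function $A\ge0$,
\[
|W_y'(d)|\le L\,(A(y)+|d|),\qquad \int e^{A(y)}p(y\mid d)\,dy\le Le^{L|d|}.
\]
\end{assumption}

With $A=1$ this covers the Bradley--Terry and Thurstone models and their ordered versions with draws. With $A(y)=|y|$ it covers \emph{Gaussian outcomes} $Y=d+\omega$, $\omega\sim\Nor(0,\beta^2)$, $\beta>0$.

The initial skills may have any joint law with $\E\av{e^{(2L+1)|\rho_{i,0}|}}\le M$. By \eqref{eq:skill} this moment then stays bounded in time. A \emph{stationary start} means that the $\rho_{i,0}$ are independent $\Nor(0,1)$.

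\paragraph{Records.}
At the start of round $t$, each player draws a fresh uniform variable $U_{i,t}$. The platform then broadcasts a message $a_t$ from a finite set $\A$. The \emph{record} of player $i$ starts as $R_{i,0}=(i,U_{i,0})$. If he plays $j$ in round $t$, it becomes
\[
R_{i,t+1}=(R_{i,t},\ a_t,\ \text{home or away},\ R_{j,t},\ Y,\ U_{i,t+1}).
\]
If he is idle, it becomes $(R_{i,t},a_t,U_{i,t+1})$.

An \emph{online rating system} is any sequence of estimates of the form $g_t(R_{i,t},a_t)$. This includes every system in which a game changes only the stored data of its two participants, with no limit on memory or computation. Elo, Glicko and TrueSkill, updated game by game, are examples. They remain so when combined with a global rescaling factor announced in $a_t$. Methods that refit the whole history of the platform are not in this class.

\begin{definition}[Queue-based matchmaker]\label{def:match}
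Fix $m\ge1$, $\delta\ge0$ and maps $q_t(R,a)\in\{-m,\dots,m\}$. In round $t$:
\begin{enumerate}
\item The platform chooses $a_t$, possibly at random, using anything that has happened so far, including the true skills.
\item Player $i$ joins class $q_t(R_{i,t},a_t)$. Classes $k$ and $-k$ are the home and away sides of queue $k\ge1$. Class $0$ rests.
\item The \emph{reference matching} consists of independent, uniformly random maximal matchings between the two sides of each queue.
\item The matching played can be coupled with the reference matching, given the past and $a_t$, so that the expected number of players whose opponent or side differs is at most $\delta N$.
\end{enumerate}
We set
\begin{equation}\label{eq:Delta}
\Delta=\sqrt{\frac{m+\log|\A|}{N}}+\delta
\end{equation}
and always assume $\Delta\le1$.
\end{definition}

The expectation in (4) is unconditional, and the exceptional players may be paired in any way. No regularity of $q_t$ is required. Queues may depend on rating brackets with moving boundaries, on uncertainty, on losing streaks or on identity.

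\paragraph{The factorial Bayes rule.}
Player $i$ carries a belief $\pi_{i,t}$, with $\pi_{i,0}=\Nor(0,1)$. When $i$ is at home against $j$, form the probability measure proportional to
\begin{equation}\label{eq:bayes}
p(Y\mid\rho-\rho_*)\,\pi_{i,t}(d\rho)\,\pi_{j,t}(d\rho_*)
\end{equation}
and give each player his marginal. Then move every belief, including those of idle players, through the transition \eqref{eq:skill}. The result $\pi_{i,t+1}$ is a function of $R_{i,t+1}$. The \emph{rating} $X_{i,t}$ is the mean of $\pi_{i,t}$.

\subsection{The Kinetic Equation}

Let $z=(\rho,R)$ be the state of a player, and fix a round and a message. For a law $\mu$ of $z$, let $\mu|_k$ be its restriction to class $k$, with mass $w_k$. The games of queue $k$ are described by
\[
M_k(\mu)=\frac{\mu|_k\otimes\mu|_{-k}}{\max(w_k,w_{-k})}\qquad(0/0=0).
\]
Let $I(z)$ be the law of the next state of an idle player. Let $J(z,z_*)$ be the sum of the laws of the next states of two opponents. The kinetic equation is $\mu_{t+1}=\Gamma_{t,a_t}\mu_t$, where
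\begin{equation}\label{eq:Gamma}
\Gamma_{t,a}\mu=\int I(z)\,\mu(dz)+\sum_{k=1}^m\iint\big[J(z,z_*)-I(z)-I(z_*)\big]\,M_k(\mu)(dz,dz_*).
\end{equation}
To describe pairs we also use a \emph{storing round}, in which each player merely appends his side and his opponent's state to his own state. We denote the corresponding operator \eqref{eq:Gamma} by $\Pi_{t,a}$.

\begin{proposition}[Finite-horizon mean-field limit]\label{prop:mf}
Consider $n\ge1$ consecutive rounds of a queue-based matchmaker. The state spaces, the queue maps on them, and the transition kernels are arbitrary, and the maps and kernels may depend on the round and the message. Let $\mu^N_0$ and $\mu^N_n$ be the empirical measures before and after these rounds. For $\ba\in\A^n$ let $\Gamma^{\ba}$ be the composition of the $n$ operators \eqref{eq:Gamma}, and let $|f_\ba|\le1$. Then, with $\ba$ the realized messages and $C$ an absolute constant,
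\[
\E\big|(\mu^N_n-\Gamma^{\ba}\mu_0^N)(f_\ba)\big|\le C\,9^n\Delta .
\]
\end{proposition}

The proof is in Appendix~\ref{app:mf}.

\subsection{Closure by Calibration}

Call a law $\mu$ \emph{calibrated} if, under $\mu$, the conditional law of $\rho$ given $R$ is the belief attached to $R$. The next statement replaces Gaussian closure. It holds for any initial records and initial beliefs.

\begin{proposition}[Preservation of calibration]\label{prop:closure}
If $\mu$ is calibrated, then so is $\Gamma_{t,a}\mu$. Under $\Pi_{t,a}\mu$, the skills of a player and of his opponent, if any, are conditionally independent given the side and the records, with laws equal to their beliefs.
\end{proposition}

\begin{proof}
The class is a function of $R$. Hence under $M_k(\mu)$ the conditional law of the two skills, given the two records, is the product of the beliefs. The idle part of class $k$ is a multiple of $\mu|_k$, so it is calibrated too. This gives the second claim. By Bayes' formula, \eqref{eq:bayes} is then the conditional law of the skills given the records and $Y$. The innovations and the new uniform variables are independent of these, which gives the first claim.
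\end{proof}

\section{Long-Run Calibration and Asymptotic Analysis}

\subsection{The Calibration Theorem}

Let $\rho^*_{i,t}$, $\pi^*_{i,t}$ and $X^*_{i,t}$ be the skill, belief and rating of the opponent of $i$ in round $t$. For an idle player take $0$, the point mass at $0$, and $0$. Let $O_{i,t}$ collect $a_t$, $R_{i,t}$, the side of $i$ and his opponent's record. Put
\[
\gamma_\lambda=\frac{\log(1/\lambda)}{\log(9/\lambda)} .
\]

\begin{theorem}[Uniform-in-time calibration]\label{thm:main}
Suppose Assumption~\ref{ass:outcome} holds, and let $0<\gamma<\gamma_\lambda$ and $\theta\in(\lambda,1)$. There is $C=C(\lambda,L,M,\gamma,\theta)$ with the following property. For every $N$, every queue-based matchmaker, every $t\ge0$ and every $F$ with $|F(o,\rho,\rho_*)|\le1+\rho^2+\rho_*^2$,
\begin{equation}\label{eq:main}
\E\left|\av{F(O_{i,t},\rho_{i,t},\rho^*_{i,t})-\iint F(O_{i,t},\rho,\rho_*)\,\pi_{i,t}(d\rho)\,\pi^*_{i,t}(d\rho_*)}\right|
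\le C\big(\Delta^\gamma+\theta^t\big).
\end{equation}
For a stationary start, the term $\theta^t$ can be omitted.
\end{theorem}

The proof compares the beliefs with those of an oracle. For $s<t$, let $\hat\pi_{i,t}$ be the belief obtained by resetting every belief at time $s$ to the point mass at the true skill, and then applying the factorial Bayes rule to the games actually played.

\begin{lemma}[Forgetting]\label{lem:forget}
Under Assumption~\ref{ass:outcome}, let the pairs in each round be chosen in any way from the past. Then, with $T=t-s\ge1$,
\[
\E\av{\|\pi_{i,t}-\hat\pi_{i,t}\|}\le C(T+1)\lambda^T .
\]
Moreover $\sup_t\E\av{\int|\rho|^p\,\pi_{i,t}(d\rho)}\le C_p$ for every $p\ge1$. The constants depend only on $\lambda$, $L$, $M$ and $p$.
\end{lemma}

The proof is in Appendix~\ref{app:forget}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1 (The oracle is calibrated).}
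Let $|F|\le1$, $1\le T\le t$ and $s=t-T$. At time $s$, append each player's true skill to his record. The queue maps ignore this entry. The oracle beliefs are functions of the enlarged records, and for these beliefs the empirical measure at time $s$ is exactly calibrated.

Run the kinetic equation from this measure through rounds $s,\dots,t-1$, followed by a storing round. By Proposition~\ref{prop:closure}, for every message sequence the resulting law integrates $F-\iint F\,d\hat\pi\,d\hat\pi^*$ to zero. By Proposition~\ref{prop:mf} with $n=T+1$, the left side of \eqref{eq:main}, with $\hat\pi$ in place of $\pi$, is at most $C9^T\Delta$.

\medskip\noindent\textbf{Step 2 (Removing the oracle).}
Each player is the opponent of at most one other. By Lemma~\ref{lem:forget}, the left side of \eqref{eq:main} is therefore at most
\[
C\big(9^T\Delta+(T+1)\lambda^T\big).
\]
Take $T=\min\{t,\ 1+\lfloor\log(1/\Delta)/\log(9/\lambda)\rfloor\}$, so that $9^T\Delta\le(9/\lambda)\lambda^T$. For any $\gamma'\in(\gamma,\gamma_\lambda)$ and $\theta'\in(\lambda,\theta)$ we obtain the bound $C\zeta$, where $\zeta=\min\{1,\Delta^{\gamma'}+\theta'^{\,t}\}$. This bound is trivially true at $t=0$ as well.

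\medskip\noindent\textbf{Step 3 (Unbounded tests).}
Split $F$ according to whether $\max(|\rho|,|\rho_*|)\le\ell$, where $\ell\ge1$. All moments of skills and beliefs are bounded, so the error is at most $C\ell^2\zeta+C_p\ell^{-p}$. Taking $\ell=\zeta^{-1/(p+2)}$ with $p$ large proves \eqref{eq:main}.

\medskip\noindent\textbf{Step 4 (Stationary start).}
Insert $k$ rounds before time $0$ in which everyone rests. This changes neither the law of the skills nor the beliefs, and it replaces $\theta^t$ by $\theta^{t+k}$. Let $k\to\infty$.
\end{proof}

\begin{remark}[Interpretation]
Up to the error in \eqref{eq:main}, credible intervals have their nominal coverage and predicted win probabilities are correct on average. This holds within any prespecified group of positive mass defined by the records. It also holds for random pairs who do not play each other: apply the theorem with round $t$ replaced by a single queue with random sides.
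\end{remark}

\begin{remark}[Some restriction on the matchmaker is needed]
With $m=N/2$, or with $\delta=1$, the platform can assign permanent partners. For Gaussian outcomes the ratings of two partners then sum to zero. From a stationary start the mean-square error is thus at least $1/2$, whereas the variance of the beliefs can be arbitrarily small (see the proof of Theorem~\ref{thm:founder}). With $N$ bits per round, a platform that knows the skills can sort players in round $0$ by the sign of their skill. Then \eqref{eq:main} fails to be small for $F=\operatorname{sign}(\rho\rho_*)$.
\end{remark}

\subsection{Separation and the Red Queen Ceiling}

For $\beta>0$ define
\begin{equation}\label{eq:v}
v_0=1,\qquad K_t=\frac{v_t}{2v_t+\beta^2},\qquad v_{t+1}=\lambda^2v_t(1-K_t)+\eps .
\end{equation}
With $r_t^2=1-v_t$, this is the accuracy recursion of \cite{N25}, where $r_t$ is shown to increase to a limit $r_\infty<\lambda$.

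For Gaussian outcomes all beliefs are Gaussian. A player with belief variance $v$ who meets one with variance $v_*$ uses the gain $v/(v+v_*+\beta^2)$, and his next variance is
\begin{equation}\label{eq:var}
\lambda^2\,\frac{v(v_*+\beta^2)}{v+v_*+\beta^2}+\eps .
\end{equation}
This is increasing in $v$ and $v_*$. An idle round corresponds to $v_*=\infty$.

\begin{corollary}[Optimality among online systems]\label{cor:sep}
Suppose Assumption~\ref{ass:outcome} holds, the start is stationary and $0<\gamma<\gamma_\lambda$. The following hold for every queue-based matchmaker, every $t$, and every online rating system $g_i=g_t(R_{i,t},a_t)$, with $C=C(\lambda,L,\gamma)$.
\begin{enumerate}
\item Accuracy and match quality can be read off the beliefs:
\[
\E\big|\av{(\rho_{i,t}-X_{i,t})^2-\Var(\pi_{i,t})}\big|+\E\big|\av{\rho_{i,t}\rho^*_{i,t}-X_{i,t}X^*_{i,t}}\big|\le C\Delta^\gamma .
\]
\item The factorial Bayes rule is optimal up to the same error:
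\[
\E\av{(\rho_{i,t}-g_i)^2}\ge\E\av{(\rho_{i,t}-X_{i,t})^2}-C\Delta^\gamma .
\]
\item If each $W_y$ is $C^2$ with $W_y''\le\beta^{-2}$, then
\[
\E\av{(\rho_{i,t}-g_i)^2}\ge v_t-C\Delta^\gamma\ge1-r_\infty^2-C\Delta^\gamma .
\]
For Bradley--Terry outcomes with unit slope one may take $\beta=2$.
\end{enumerate}
\end{corollary}

\begin{proof}
The second term in (1) is \eqref{eq:main} with $F=\rho\rho_*$. Next, let $[x]$ be $x$ clipped to $[-\ell,\ell]$. Apply Theorem~\ref{thm:main}, with an exponent $\gamma'\in(\gamma,\gamma_\lambda)$, to $([\rho]-[g])^2\le4\ell^2$. Clipping is a contraction, and the mean minimizes squared error. With the moment bounds this gives
\begin{equation}\label{eq:lower}
\E\av{(\rho_{i,t}-g_i)^2}\ge\E\av{\Var_{\pi_{i,t}}([\rho])}-C\ell^2\Delta^{\gamma'}
\ge\E\av{\Var(\pi_{i,t})}-C\ell^2\Delta^{\gamma'}-C_p\ell^{-p}.
\end{equation}
For $g=X$, clipping changes both $(\rho-X)^2$ and its integral against the belief by at most $C_p\ell^{-p}$ in mean. Choosing $\ell$ as in Step 3 above gives (1) and (2).

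For (3) we use the representation of $\pi_{i,t}$ in Appendix~\ref{app:forget} as a marginal of a measure $\G\propto e^{-\En(\phi)}d\phi$. Integration by parts gives $\Cov_\G(\phi,\nabla\En)=\mathrm{Id}$ and $\Cov_\G(\nabla\En)=\G(\nabla^2\En)$. By the Cauchy--Schwarz inequality, $\Cov_\G(\phi)\succeq\G(\nabla^2\En)^{-1}$. Since $W_y''\le\beta^{-2}$, the Hessian is dominated by that of the Gaussian model on the same schedule. So $\Var(\pi_{i,t})$ is at least the variance produced by \eqref{eq:var} on that schedule, which is at least $v_t$ by monotonicity and induction. Now use \eqref{eq:lower}.
\end{proof}

\begin{remark}[What separates]
Queues based on any online rating are allowed by Definition~\ref{def:match}. So in any joint design of an online system and a queue-based matchmaker, one can keep the schedule and publish the factorial Bayes rating instead, at an asymptotically vanishing cost in mean-square error. The rating rule can be fixed before the matchmaker is chosen. We do not assert that the matchmaker can then be chosen myopically.
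\end{remark}

\subsection{The Founder Effect}

For $\lambda\ge1/2$ we have $\gamma_\lambda\ge(1-\lambda)/3$. One might expect the true rate to be $N^{-1/2}$ whenever $\Delta=N^{-1/2}$. It is not.

\begin{theorem}[The exponent has the right order]\label{thm:founder}
Let $\lambda\in[1/2,1)$ and $N=2^n$, $n\ge1$. Take Gaussian outcomes with $\beta^2\le\eps$ and a stationary start. There are a matchmaker with $m=|\A|=1$ and $\delta=0$, and a time $t$, such that
\[
\E\big|\av{\rho_{i,t}-X_{i,t}}\big|\ge c_\lambda N^{-24(1-\lambda)},\qquad c_\lambda>0 .
\]
In particular, the stationary bound in Theorem~\ref{thm:main} fails in this model for $\gamma>48(1-\lambda)$.
\end{theorem}

\begin{proof}
Players $1$ and $2$ play each other for $t_0=\lceil\log_2(1/\eps)\rceil$ rounds. Then, for $k=1,\dots,n-1$, two rounds are played with the veterans $1,\dots,2^k$ at home and the newcomers $2^k+1,\dots,2^{k+1}$ away. All other players rest.

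\medskip\noindent\textbf{Step 1 (Veterans have variance at most $5\eps$).}
The fraction in \eqref{eq:var} is at most each of $v$, $v_*+\eps$ and $(v+v_*+\eps)/4$. The founders' variance therefore satisfies $v'\le v/2+5\eps/4$, and it is below $5\eps$ at time $t_0$. If veterans have variance at most $5\eps$, then all participants have variance at most $7\eps$ after the first round of a stage. After the second it is at most $15\eps/4+\eps<5\eps$.

\medskip\noindent\textbf{Step 2 (Newcomers inherit the error).}
The error $e_i=\rho_i-X_i$ of a player with gain $K$ and opponent $j$ becomes
\[
\lambda\big[(1-K)e_i+Ke_j\pm K\omega\big]+\sqrt\eps\,\xi_i .
\]
Condition on the schedule, which is independent of all the Gaussian variables. Each error is then a nonnegative multiple of $G=(\rho_{1,0}+\rho_{2,0})/2$ plus a centered term independent of $G$. At time $t_0$ the founders have coefficient $\lambda^{t_0}$.

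A newcomer enters with variance $1$. When he meets a veteran with variance $v$, both updates put weight at least $1/(1+v+\beta^2)\ge1/(1+6\eps)$ on the veteran's error. The second round of a stage takes convex combinations. So each stage multiplies the least coefficient among admitted players by at least $\lambda^2/(1+6\eps)\ge e^{-16(1-\lambda)}$. At the end, $\av{e_i}$ has coefficient at least $\lambda^{t_0}e^{-16(1-\lambda)n}\ge\lambda^{t_0}N^{-24(1-\lambda)}$. Jensen's inequality gives the claim with $c_\lambda=\lambda^{t_0}\E|G|$.
\end{proof}

\subsection{An $H$-Theorem and the Invariance Principle}\label{sec:gauss}

We now turn to the setting of \cite{N25}: \emph{outcomes are Gaussian, the start is stationary, and everyone plays in every round.} Then $\pi_{i,t}=\Nor(X_{i,t},v_t)$. In terms of the rating $x$ and the error $e=\rho-x$, a round acts by
\begin{equation}\label{eq:elo}
Z=e-e_*+\omega,\qquad x'=\lambda(x+K_tZ),\qquad e'=\lambda(e-K_tZ)+\sqrt\eps\,\xi ,
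\end{equation}
with $-Z$ in place of $Z$ for the opponent. This is the optimal policy of \cite{N25}. Along that policy, the deterministic factor that enforces $\sigma_t=r_t$ equals $\lambda$.

For an arbitrary law $\nu$ of $(x,e)$ define
\[
H_t(\nu)=v_t\int\KL\big(\nu(de\mid x)\,\big\|\,\Nor(0,v_t)\big)\,\nu(dx).
\]
In a \emph{rating-based mean-field round}, $(x,x_*)$ follows any symmetric coupling of the rating marginal with itself. Given $(x,x_*)$, the errors are independent with laws $\nu(\cdot\mid x)$ and $\nu(\cdot\mid x_*)$. For later use we also allow players to be set aside beforehand, with a probability depending on $x$. These players meet a \emph{dummy} with an independent error $e_*\sim\Nor(0,v_t)$, and the others are coupled among themselves.

\begin{theorem}[$H$-theorem]\label{thm:H}
If $\nu'$ is the law of $(x',e')$ after any rating-based mean-field round from $\nu$, then
\[
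H_{t+1}(\nu')\le\lambda^2H_t(\nu).
\]
The constant is attained when $e\sim\Nor(c,v_t)$ is independent of $x$.
\end{theorem}

\begin{proof}
Write $v=v_t$, $v'=v_{t+1}$ and $K=K_t$. Fix the two ratings. Let $\alpha$ be the law of $(e,e_*)$, let $\alpha_0=\Nor(0,v\,\mathrm{Id})$, and put $D=\KL(\alpha\|\alpha_0)$. By independence, $D$ is the sum of the two players' relative entropies.

\medskip\noindent\textbf{Step 1 (Game).}
Under $\alpha_0$ the vector $(e-KZ,e_*+KZ)$ is independent of $Z$. Its covariance matrix $\Sigma$ has eigenvalues $v$ and $v(1-2K)$, with eigenvectors $(1,1)$ and $(1,-1)$. By the chain rule, the conditional law of this vector given $Z$ under $\alpha$ has expected relative entropy at most $D$ with respect to $\Nor(0,\Sigma)$.

\medskip\noindent\textbf{Step 2 (Drift).}
The channel $y\mapsto\varrho y+\sqrt{1-\varrho^2}\,\xi$ contracts relative entropy with respect to the standard Gaussian by $\varrho^2$, in any dimension. This is the entropy decay given by the Gaussian logarithmic Sobolev inequality \cite{Gross}. In the eigenbasis of $\Sigma$, after normalization, the drift acts as this channel on each coordinate, with $\varrho^2=\lambda^2s/(\lambda^2s+\eps)$ for the eigenvalue $s$. The smaller value of $\varrho$ is obtained from the larger by a further channel of the same kind. Hence relative entropy, now with respect to $\Nor(0,\lambda^2\Sigma+\eps\,\mathrm{Id})$, is multiplied by at most $\lambda^2v/(\lambda^2v+\eps)$.

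\medskip\noindent\textbf{Step 3 (Marginals).}
The new reference law $Q$ has variances $v'$ and correlation $c\ge0$, where $1+c=(\lambda^2v+\eps)/v'$. Nelson's inequality \cite{Nelson} states that $Q(f_1\otimes f_2)\le\|f_1\|_{1+c}\|f_2\|_{1+c}$, with norms taken under the marginals of $Q$. Given a law $P$, take $f_j=(dP_j/dQ_j)^{1/(1+c)}$ in the entropy inequality $P(\log f)\le\KL(P\|Q)+\log Q(f)$, with $f=f_1\otimes f_2$. This gives the known dual form (see \cite{CC})
\[
\KL(P_1\|Q_1)+\KL(P_2\|Q_2)\le(1+c)\,\KL(P\|Q).
\]

The factors of Steps 2 and 3 multiply to $\lambda^2v/v'$. So the two new errors, each conditioned on $(x,x_*,Z)$, have total expected relative entropy at most $(\lambda^2v/v')D$. Since $x'$ is a function of $(x,Z)$, conditioning on $x'$ alone can only lower the relative entropy, by convexity. Averaging over pairs proves the inequality. A dummy contributes zero to $D$, and his term on the left may be dropped. Finally, if both errors are $\Nor(c,v)$, then $e'\sim\Nor(\lambda c,v')$ independently of $x'$, which gives equality.
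\end{proof}

Thus any population with finite $H$ converges exponentially fast to Gaussian errors independent of the ratings, whatever sequence of rating-based kernels is used. The contraction takes a single step, which is why the founder effect disappears.

\begin{theorem}[Finite-population invariance principle]\label{thm:inv}
Suppose outcomes are Gaussian, the start is stationary, and everyone plays in every round. Suppose the matchmaker is queue-based and $q_t$ depends on $R_{i,t}$ only through $(X_{i,t},U_{i,t})$. Then for every $\gamma\in(0,1)$,
\[
\sup_{t\ge0}\E\big|\av{(\rho_{i,t}-X_{i,t})^2}-(1-r_t^2)\big|\le C(\lambda,\beta,\gamma)\,\Delta^\gamma .
\]
\end{theorem}

In the \emph{rank matching} of \cite{N25}, the population is split at random into halves. The first half is sorted by the scores $\eta_tX_{i,t}+\sqrt{1-\eta_t^2}\,r_tG_{i,t}$, with independent standard Gaussians $G_{i,t}$. The second half is sorted by rating, and equal ranks are paired. Ties, which occur at $t=0$, are broken at random.

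\begin{proposition}[Rank matching]\label{prop:rank}
In the setting of this subsection, let $N$ be even and let the $\eta_t\in[0,\bar\eta]$ be deterministic, with $\bar\eta<1$. Then rank matching satisfies the hypothesis of Theorem~\ref{thm:inv} for large $N$, with $\Delta\le C(\lambda,\beta,\bar\eta)N^{-1/3}\log N$.
\end{proposition}

The proofs are in Appendices~\ref{app:inv} and~\ref{app:rank}.

\section{Conclusion}

Signal-matched scaling is the Gaussian form of calibration, and calibration is the part of the invariance principle that extends to wins and losses. For autoregressive Gaussian skills, log-concave outcomes and queue-based matchmakers with $\Delta\to0$, the factorial Bayes rule restores its own calibration, and no online system is asymptotically more accurate. The population size needed depends on how players enter. Rapid admission can spread the error of a few founders, while full participation in the Gaussian model with rating-based queues excludes this.

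Three questions remain. The first is the extra error caused by the Gaussian approximations in Glicko and TrueSkill. The second concerns team games, where the monotonicity used here is lost. The third is the optimal matchmaker for non-Gaussian outcomes, whose accuracy and match quality Corollary~\ref{cor:sep} expresses through the beliefs alone.

\appendix

\section{Detailed Derivations}

\subsection{The Mean-Field Limit (Proof of Proposition~\ref{prop:mf})}\label{app:mf}

Condition on the past at the first of the $n$ rounds. In Steps 1--4 the messages are fixed and the reference matching is played.

\medskip\noindent\textbf{Step 1 (Consistency and continuity).}
Let classes $k$ and $-k$ have $n_k$ and $n_{-k}$ members. A given home player meets a given away player with probability $1/\max(n_k,n_{-k})$. Hence the conditional expectation of the next empirical measure is exactly $\Gamma$ applied to the current one.

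For two laws $\mu,\nu$ put $d_k=\|\mu|_k-\nu|_k\|+\|\mu|_{-k}-\nu|_{-k}\|$. Let $B\ge B'$ be the two denominators in $M_k$, with $B>0$. Changing the numerator over the larger denominator costs at most $d_k$. Changing the denominator costs at most $B'(B-B')/B\le d_k$. The bracket in \eqref{eq:Gamma} has norm at most $4$, so
\begin{equation}\label{eq:lip}
\|\Gamma\mu-\Gamma\nu\|\le9\|\mu-\nu\| .
\end{equation}

\medskip\noindent\textbf{Step 2 (Coupling).}
Remove one player from his class. If he was matched, give his opponent to a uniformly chosen unmatched member of that class, or make the opponent idle if there is none. The resulting matching is maximal and its law is invariant under permutations within classes, so it is uniform. At most two other players are affected. Adding a player is the reverse coupling. Changing one state therefore affects at most five players.

Chaining these couplings gives the following. If two configurations differ in $d$ players, their reference matchings can be coupled so that all but $5d$ players have the same state, side, opponent and opponent's state. Using the same transitions for these players, the next configurations differ in at most $5d$ players.

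\medskip\noindent\textbf{Step 3 (Concentration).}
Generate each matching by ordering every class uniformly and pairing equal ranks. In each round, reveal the orders one entry at a time, and then the transitions one game or idle player at a time. This takes at most $2N$ steps per round. Two values of a revealed variable can be coupled so that at most four players differ at the end of the round; for the orders, use a transposition. By Step 2, the increments $D_l$ of the measure-valued Doob martingale of $\mu^N_n$ satisfy $\|D_l\|\le8\cdot5^j/N$ when $j$ further rounds remain. The squares of these bounds sum to at most $V_n=6\cdot25^n/N$.

Put $\bar\mu_n=\E\mu_n^N$. The Azuma--Hoeffding bound and orthogonality of increments give, for $|f|\le1$ and real $u$,
\begin{gather}
\E e^{u(\mu_n^N-\bar\mu_n)(f)}\le e^{u^2V_n/2},\label{eq:azuma}\\
\big\|\E[\mu^N_n\otimes\mu^N_n]-\bar\mu_n\otimes\bar\mu_n\big\|=\Big\|\sum_l\E[D_l\otimes D_l]\Big\|\le V_n,\qquad \sum_k\Var(w_k)\le V_n .\label{eq:cov}
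\end{gather}
Here $w_k$ is the mass that $\mu_n^N$ gives to class $k$ of the next round.

\medskip\noindent\textbf{Step 4 (Bias).}
For $h>0$, replace the denominator of $M_k$ by $\max(w_k,w_{-k},h)$. This changes $M_k$ by at most $h$ in norm. Let $B_k$ and $\bar B_k$ be the new denominators for $\mu_n^N$ and $\bar\mu_n$. Replacing $B_k$ by $\bar B_k$ in the term for $\mu_n^N$ costs at most
\[
B_k|B_k-\bar B_k|/\bar B_k\le|B_k-\bar B_k|+|B_k-\bar B_k|^2/h .
\]
By \eqref{eq:cov}, $\sum_k\E|B_k-\bar B_k|^2\le V_n$. The denominators are now deterministic and at least $h$. The numerators are restrictions of the product measures to disjoint sets, so \eqref{eq:cov} controls their expectations. Altogether,
\[
\sum_{k=1}^m\|\E M_k(\mu_n^N)-M_k(\bar\mu_n)\|\le2mh+\sqrt{mV_n}+2V_n/h=5\sqrt{mV_n}
\]
for $h=\sqrt{V_n/m}$. By Step 1, the bias $b_n=\|\bar\mu_n-\Gamma^\ba\mu_0^N\|$ satisfies $b_0=0$ and $b_{n+1}\le9b_n+20\sqrt{mV_n}$. Hence $b_n\le C9^n\sqrt{m/N}$.

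\medskip\noindent\textbf{Step 5 (Exceptions and adaptive messages).}
Run a shadow population beside the real one, with the same initial states and the same messages. The shadow always plays its own reference matching. Using fresh randomness, couple it to the reference matching of the real population as in Step 2, and couple the latter to the played matching as in Definition~\ref{def:match}(4). The expected number $d_u$ of players whose states differ satisfies $d_{u+1}\le5d_u+\delta N$. So the two final empirical measures are within $5^n\delta$ in expected norm.

Let $S$ be the deviation in \eqref{eq:azuma} for the shadow, with $\bar\mu_n$ and $f_\ba$ taken at the realized messages. Given the whole past and the current message, the shadow moves by the reference dynamics. So for each fixed sequence $\ba$, the law of its path restricted to the event that $\ba$ is realized is dominated by the law of the process with fixed messages $\ba$. Summing over $\ba$ gives $\E e^{u|S|}\le2|\A|^ne^{u^2V_n/2}$ for $u>0$. Therefore $\E|S|\le\sqrt{2V_n\log(2|\A|^n)}$. Adding this, the bias and $5^n\delta$ gives $C9^n\Delta$. \qed

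\subsection{Stability on the Computation Tree (Proof of Lemma~\ref{lem:forget})}\label{app:forget}

\noindent\textbf{Step 1 (The tree).}
Let $\T_{i,0}$ be a single vertex. To build $\T_{i,t+1}$, take $\T_{i,t}$. If $i$ plays $j$ in round $t$, add a disjoint copy of $\T_{j,t}$ and join the two roots by a \emph{game edge}. Then add a new root, joined to the root of $\T_{i,t}$ by a \emph{time edge}.

Each vertex $v$ of $\T_{i,t}$ is a copy of some player at some time $u(v)$. Let $\rho_v$ be the corresponding true skill, and let $d(v)=t-u(v)$ be the depth. A vertex lies on at most one game edge, and both ends of that edge have the same depth. By induction:
\begin{itemize}
\item[(a)] each tree has at most $2^d$ vertices of depth $d$;
\item[(b)] player $j$ at time $t-d$ has at most $2^d$ copies in $\T_{1,t},\dots,\T_{N,t}$ together.
\end{itemize}
Define a probability measure $\G\propto e^{-\En(\phi)}d\phi$ on real functions of the vertices by
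\[
\En(\phi)=\sum_{u(v)=0}\frac{\phi_v^2}{2}+\sum_{\text{time edges }v\to w}\frac{(\phi_w-\lambda\phi_v)^2}{2\eps}+\sum_{\text{game edges}}W_Y(\phi_{\rm home}-\phi_{\rm away}),
\]
where time edges point forward in time. By \eqref{eq:bayes} and induction, the root marginal of $\G$ is $\pi_{i,t}$. This identity holds for every realization, even if the tree contains many copies of one game.

Write the first two sums as $\frac12\phi^\top Q\phi$. They describe independent stationary chains \eqref{eq:skill}, one for each maximal path of time edges. The Brascamp--Lieb inequality \cite{BL} says that multiplying a Gaussian density by a log-concave function does not increase the variance of any linear functional. So the difference across a game edge has variance at most $2$ under $\G$. Applying the inequality to exponential tilts of $\G$ also gives
\begin{equation}\label{eq:subg}
\G\big(e^{u(\phi_v-\bar\phi_v)}\big)\le e^{u^2/2}\quad(u\in\R),\qquad\text{where }\bar\phi_v=\G(\phi_v).
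\end{equation}

\medskip\noindent\textbf{Step 2 (A maximum principle for the means).}
Put $f_v=L(A(Y)+\sqrt2)$ if $v$ lies on a game edge with outcome $Y$, and $f_v=0$ otherwise. Define
\[
\kappa=\frac{1-\lambda}{1+\lambda},\qquad b=\max_v\frac{f_v}{1+d(v)},\qquad h_v=\frac b\kappa\Big(1+\frac1{\kappa\eps}+d(v)\Big).
\]
We claim that $|\bar\phi_v|\le h_v$ for all $v$.

On a chain with at least two vertices, $\eps Q$ is tridiagonal, with diagonal $(1,1+\lambda^2,\dots,1+\lambda^2,1)$ and off-diagonal entries $-\lambda$. On a chain with one vertex, $Q=1$. So all row sums of $Q$ are at least $\kappa$. Along each chain $h$ is nonnegative and affine with steps $b/\kappa$, whence
\[
(Qh)_v\ge\kappa h_v-\frac{b}{\kappa\eps}=b\,(1+d(v))\ge f_v .
\]
Suppose $\bar\phi-h$ has a positive maximum at $v$. Since $Q$ has nonpositive off-diagonal entries and positive row sums, $(Q(\bar\phi-h))_v>0$. Thus $(Q\bar\phi)_v>f_v$.

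Integration by parts gives $\G(\partial_v\En)=0$. If $v$ has no game edge, this reads $(Q\bar\phi)_v=0$, a contradiction. Otherwise let $w$ be the other end, and write the game term as $W(\phi_v-\phi_w)$ with $W(\cdot)=W_Y(\pm\,\cdot)$. Since $h_v=h_w$, maximality gives $\bar\phi_v\ge\bar\phi_w$. So $\phi_v-\phi_w$ is at least its centered version $Z$. As $W'$ is nondecreasing,
\[
-(Q\bar\phi)_v=\G\big(W'(\phi_v-\phi_w)\big)\ge\G\big(W'(Z)\big)\ge-L\big(A(Y)+\G|Z|\big)\ge-f_v ,
\]
again a contradiction. The same argument applies to $-\phi$, and the claim follows.

\medskip\noindent\textbf{Step 3 (Averaging over players).}
Let $b_i$ be the value of $b$ in $\T_{i,t}$. By Assumption~\ref{ass:outcome} and $2e^{L|\rho-\rho_*|}\le e^{2L|\rho|}+e^{2L|\rho_*|}$, the expected sum of $e^{A(Y)}$ over the games of a round is at most $CN$, whatever the matching. By (b) and Markov's inequality, for $x\ge L$,
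\[
\av{\mathbb P(b_i>x)}\le C\sum_{d\ge0}2^de^{-x(1+d)/L}\le C'e^{-x/L}.
\]
With Step 2 and \eqref{eq:subg} at the root, this proves the moment bound of the lemma.

Let $\mathcal S$ be the set of vertices of depth $T$. By (a), \eqref{eq:subg} and Step 2,
\[
\G\Big(\max_{\mathcal S}|\phi_v|\Big)\le Cb_i(T+1)+\sqrt{2\log2^{T+1}}.
\]
By (b), $\E\av{\exp\max_{\mathcal S}|\rho_v|}\le C2^T$. Jensen's inequality now yields
\begin{equation}\label{eq:boundary}
\E\av{\G\Big(\max_{v\in\mathcal S}|\phi_v-\rho_v|\Big)}\le C(T+1).
\end{equation}

\medskip\noindent\textbf{Step 4 (Contraction in the maximum norm).}
For $x\in\R^{\mathcal S}$, let $\G^x$ be the conditional law of $(\phi_v)_{u(v)>s}$ given $\phi_{\mathcal S}=x$, and let $\pi^x$ be its root marginal. Then $\pi_{i,t}=\G(\pi^{\phi_{\mathcal S}})$. Also $\hat\pi_{i,t}=\pi^{\rho_{\mathcal S}}$, by the same induction as in Step 1. The family $\G^x$ has two properties.

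\emph{It is monotone.} Every term of $\En$ with two variables is a convex function of $\phi_w-c\phi_v$ with $c>0$. Hence $\En(\phi\wedge\psi)+\En(\phi\vee\psi)\le\En(\phi)+\En(\psi)$. For $x\le x'$, the densities $g$ and $g'$ of $\G^x$ and $\G^{x'}$ therefore satisfy $g(\phi\wedge\psi)g'(\phi\vee\psi)\ge g(\phi)g'(\psi)$. By the Holley--Preston inequality \cite{Preston}, this implies that $\G^{x'}$ stochastically dominates $\G^x$.

\emph{It commutes with shifts.} Adding $\lambda^{u(v)-s}c$ to every $\phi_v$ with $u(v)\ge s$ leaves all edge terms between these vertices unchanged. So this shift carries $\G^x$ to $\G^{x+c}$.

Let $c=\|x-x'\|_\infty$, so that $x-c\le x'\le x+c$. Let $o$ be the neighbor of the root. By the two properties, the quantile functions of $\phi_o$ under $\G^x$ and $\G^{x'}$ differ by at most $\lambda^{T-1}c$. For $T=1$ we have $o\in\mathcal S$ and this is immediate. Given $\phi_o$, the root has law $\Nor(\lambda\phi_o,\eps)$, and $\|\Nor(y,\eps)-\Nor(y',\eps)\|\le|y-y'|/\sqrt\eps$. Hence
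\[
\|\pi^x-\pi^{x'}\|\le\eps^{-1/2}\lambda^T\|x-x'\|_\infty .
\]
Take $x=\phi_{\mathcal S}$ and $x'=\rho_{\mathcal S}$, integrate against $\G$, and apply \eqref{eq:boundary}. \qed

\subsection{The Invariance Principle (Proof of Theorem~\ref{thm:inv})}\label{app:inv}

Write $\lesssim\Delta^{1-}$ for a bound $C_\gamma\Delta^\gamma$ that holds for every $\gamma\in(0,1)$, uniformly in $t$. Note that $\eps\le v_t\le1$ and $\eps/(2+\beta^2)\le K_t\le1/2$.

Take $(x,e,U)$ as the state. Let the idle kernel be a game against a dummy. The real population never uses this kernel, so Proposition~\ref{prop:mf} applies with this choice. Storing rounds record the dummy and the fact that one was used. Let $\mu_t$ be the empirical measure and $\nu_0$ the law of one initial state. With the realized messages, define
\[
\nu_{t+1}=\Gamma_t\mu_t,\qquad\tilde\nu_{t+1}=\Gamma_t\nu_t .
\]
We regard the initial draw as a preliminary round in which everyone is idle, with kernel $\nu_0$. Under $\nu_t$ the variable $U$ is independent of $(x,e)$. So for each message, $\Gamma_t$ acts on $\nu_t$ as a rating-based mean-field round, and Theorem~\ref{thm:H} gives
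\begin{equation}\label{eq:Hstep}
H_{t+1}(\tilde\nu_{t+1})\le\lambda^2H_t(\nu_t).
\end{equation}

\medskip\noindent\textbf{Step 1 (Moments).}
The opponent map is a permutation. By \eqref{eq:elo} and Minkowski's inequality, $n_t=(\E\mu_t|e|^p)^{1/p}$ satisfies $n_{t+1}\le\lambda n_t+C\sqrt p$. Since $x=\rho-e$,
\begin{equation}\label{eq:mom}
\sup_t\big(\E\mu_t(|e|^p+|x|^p)\big)^{1/p}\le C\sqrt p\qquad(p\ge1).
\end{equation}
Under $\Pi_t\mu$ the player has law $\mu$, and the law of the opponent's error is at most the sum of its law under $\mu$ and $\Nor(0,v_t)$. So $\nu_t$ and $\tilde\nu_t$ also have bounded expected moments of every order.

\medskip\noindent\textbf{Step 2 (The two laws are close).}
Apply Proposition~\ref{prop:mf} with a storing round at time $t$, once with $n=1$ and once with $n=2$. For each fixed test bounded by $1$, both $\Pi_t\mu_t$ and $\Pi_t\nu_t$ are within $C\Delta$ in mean of the empirical law of the pairs. They are therefore within $C\Delta$ of each other. Since no real player is idle, the expected mass of dummy games under $\Pi_t\nu_t$ is also at most $C\Delta$.

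Given a pair, $(x',e')$ is Gaussian with the covariance of $(\lambda K_t\omega,\,-\lambda K_t\omega+\sqrt\eps\xi)$, which is nondegenerate uniformly in $t$. So the $(x,e)$-marginals of $\nu_{t+1}$ and $\tilde\nu_{t+1}$ have bounded densities $f$ and $\tilde f$, with bounded $x$-marginal densities. The values $f(y)$ and $\tilde f(y)$ are the integrals of one bounded test against $\Pi_t\mu_t$ and $\Pi_t\nu_t$. Hence $\E|f(y)-\tilde f(y)|\le C\Delta$ for each $y\in\R^2$. Put
\[
\tau=\int(1+|y|^2)\,|f-\tilde f|\,dy .
\]
Splitting at $|y|=\ell$ gives $\E\tau\le C\ell^4\Delta+C_p\ell^{-p}$, so $\E\tau\lesssim\Delta^{1-}$.

\medskip\noindent\textbf{Step 3 (The entropy stays small).}
Let $f_1$ be the $x$-marginal of $f$. Up to an additive constant,
\[
\frac{H_{t+1}(\nu_{t+1})}{v_{t+1}}=\int f\log f-\int f_1\log f_1+\frac{1}{2v_{t+1}}\int e^2f ,
\]
and likewise for $\tilde\nu_{t+1}$. Let $\gamma\in(1/2,1)$. The function $s\log s$ is $\gamma$-H\"older on bounded intervals. H\"older's inequality gives $\int|f-\tilde f|^\gamma\le C\tau^\gamma$, and the same bound holds for the $x$-marginals. So the two values of $H_{t+1}$ differ by at most $C(\tau+\tau^\gamma)$. Combining this with \eqref{eq:Hstep} and $H_0(\nu_0)=0$, and summing a geometric series, we get
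\[
\E H_t(\nu_t)\lesssim\Delta^{1-}.
\]

\medskip\noindent\textbf{Step 4 (The mean-square error).}
Put $s_t=\nu_t(e^2)-v_t$, $P=\Pi_t\nu_t$ and $K=K_t$. Let $\chi$ be the indicator of a dummy game. By \eqref{eq:v}, $v_{t+1}=\lambda^2[((1-K)^2+K^2)v_t+K^2\beta^2]+\eps$. The other games are symmetric in the two errors under $P$, so \eqref{eq:elo} gives
\[
\tilde\nu_{t+1}(e^2)-v_{t+1}=\lambda^2\Big[\big((1-K)^2+K^2\big)s_t+2K(1-K)P(ee_*)-K^2P\big((e^2-v_t)\chi\big)\Big].
\]
Let $\alpha$ be a law on $\R$ with $D=\KL(\alpha\|\Nor(0,v))$. The entropy inequality, with linear tests and with $e^2/(4v)$, gives
\[
\alpha(e)^2\le2vD,\qquad\alpha(e^2)\le4vD+2v\log2 .
\]
Apply these to $\nu_t(\cdot\mid x)$. Conditional independence gives $|P(ee_*)|\le2H_t(\nu_t)$ and $|P((e^2-v_t)\chi)|\le4H_t(\nu_t)+3P(\chi)$. Therefore
\[
|s_{t+1}|\le\lambda^2|s_t|+C\big(H_t(\nu_t)+P(\chi)\big)+\tau .
\]
Since $s_0=0$, Steps 2 and 3 give $\E|s_t|\lesssim\Delta^{1-}$. Finally, Proposition~\ref{prop:mf} with $n=1$ and truncation gives $\E|\mu_t(e^2)-\nu_t(e^2)|\lesssim\Delta^{1-}$. \qed

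\subsection{Rank Matching (Proof of Proposition~\ref{prop:rank})}\label{app:rank}

Split $U_{i,t}$ into two independent uniform variables $U_i'$ and $U_i''$. Let the first half consist of the $N/2$ players with the smallest $U_i'$. All broadcast thresholds lie in $N^{-4}\mathbb Z\cap[-N,N]$.

For $t\ge1$, the difference of two ratings contains a conditionally Gaussian term from the previous round, with variance bounded below. With \eqref{eq:mom}, this shows that with probability $1-O(1/N)$ every cut in the order of the ratings, or of the $U'_i$, is realized by such a threshold. On the complementary event we count all players as exceptions. At $t=0$ one queue and the threshold for $U'$ suffice.

Let $t\ge1$. Since $r_t\ge r_1>0$, the scores can be rescaled to $\alpha_tX_{i,t}+G_{i,t}$ with $\alpha_t$ bounded. Cover $[-\log N,\log N]$ by $m=\lceil2h^{-1}\log N\rceil$ bins of width $h$. Using $(X_{i,t},U_i'')$, declare a player of the first half \emph{regular in bin $k$} with probability $h$ times the minimum of his score density on that bin. A regular player receives a fresh uniform score in his bin. Any other player receives a score from the normalized residual density. This produces the correct law of the scores. The standard Gaussian density has total variation less than $1$. So by \eqref{eq:mom}, the expected number of irregular players is at most $Nh+C$.

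Reveal the irregular scores. The number of players in each bin is now known, so bin $k$ faces a known block of the second half, consecutive in rating. Broadcast the block boundaries and the threshold for $U'$. Then $\log|\A|\le Cm\log N$. Let queue $k$ have the regular players of bin $k$ at home and block $k$ away, and put all other players in class $0$.

Now reveal the regular scores. The regular players of bin $k$ meet some subset $S_k$ of the block. By exchangeability, given $S_k$, they are paired with it by a uniform bijection. Draw an independent uniform subset $S'_k$ of the block of the same size. Reassign the opponents of $S_k\setminus S_k'$ to $S'_k\setminus S_k$ by a bijection depending only on these sets, and leave the irregular players idle. The result is a reference matching. The size of $S_k'\setminus S_k$ is at most the number of irregular players in the bin. So the number of players whose opponent changes is at most four times the number of irregular players. Hence
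\[
\Delta\le C\left(\frac{\log N}{\sqrt{hN}}+h+\frac1N\right),
\]
and $h=N^{-1/3}$ gives the claim. \qed

\begin{thebibliography}{99}

\bibitem{Aldous} D. Aldous, Elo ratings and the sports model: a neglected topic in applied probability?, \emph{Statist. Sci.} 32 (2017).

\bibitem{Urn} M. Bolsinova, G. Maris, A. Hofman, H. van der Maas and M. Brinkhuis, Urnings: a new method for tracking dynamically changing parameters in paired comparison systems, \emph{J. R. Stat. Soc. C} 71 (2022).

\bibitem{BK} X. Boyen and D. Koller, Tractable inference for complex stochastic processes, \emph{Proc. UAI} (1998).

\bibitem{BL} H. J. Brascamp and E. H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, \emph{J. Funct. Anal.} 22 (1976).

\bibitem{CC} E. Carlen and D. Cordero-Erausquin, Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities, \emph{Geom. Funct. Anal.} 19 (2009).

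\bibitem{CT} R. Cortez and H. Tossounian, Convergence and stationary distribution of Elo rating systems, preprint (2024).

\bibitem{CrT} M. Crandall and L. Tartar, Some relations between nonexpansive and order preserving mappings, \emph{Proc. Amer. Math. Soc.} 78 (1980).

\bibitem{DG} P. Del Moral and A. Guionnet, On the stability of interacting processes with applications to filtering and genetic algorithms, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 37 (2001).

\bibitem{DPR} S. Duffield, S. Power and L. Rimella, A state-space perspective on modelling and inference for online skill rating, arXiv:2308.02414.

\bibitem{Glicko} M. Glickman, Parameter estimation in large dynamic paired comparison experiments, \emph{J. R. Stat. Soc. C} 48 (1999).

\bibitem{Gross} L. Gross, Logarithmic Sobolev inequalities, \emph{Amer. J. Math.} 97 (1975).

\bibitem{TS} R. Herbrich, T. Minka and T. Graepel, TrueSkill: a Bayesian skill rating system, \emph{Adv. Neural Inf. Process. Syst.} 19 (2007).

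\bibitem{JJ} P.-E. Jabin and S. Junca, A continuous model for ratings, \emph{SIAM J. Appl. Math.} 75 (2015).

\bibitem{Nelson} E. Nelson, The free Markoff field, \emph{J. Funct. Anal.} 12 (1973).

\bibitem{N25} W. Nozawa, Mean-field analysis and optimal control of a dynamic rating and matchmaking system, arXiv:2512.22038.

\bibitem{N26} W. Nozawa, Variance scaling of Elo ratings under rating-based matching, arXiv:2612.36369.

\bibitem{OZ} S. Olesker-Taylor and L. Zanetti, An analysis of Elo rating systems via Markov chains, arXiv:2406.05869.

\bibitem{Preston} C. Preston, A generalization of the FKG inequalities, \emph{Comm. Math. Phys.} 36 (1974).

\bibitem{RvH} P. Rebeschini and R. van Handel, Can local particle filters beat the curse of dimensionality?, \emph{Ann. Appl. Probab.} 25 (2015).

\bibitem{RU} T. Richardson and R. Urbanke, The capacity of low-density parity-check codes under message-passing decoding, \emph{IEEE Trans. Inform. Theory} 47 (2001).

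\bibitem{RW} L. Rimella and N. Whiteley, Exploiting locality in high-dimensional factorial hidden Markov models, \emph{J. Mach. Learn. Res.} 23 (2022).

\bibitem{TJ} S. Tatikonda and M. Jordan, Loopy belief propagation and Gibbs measures, \emph{Proc. UAI} (2002).

\bibitem{Wh} N. Whiteley, Dimension-free Wasserstein contraction of nonlinear filters, arXiv:1708.01582.

\bibitem{Zanetti} L. Zanetti, Matrix concentration inequalities for time-inhomogeneous Markov chains, arXiv:2605.24445.

\end{thebibliography}
\end{document}
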